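# On the number of Newton steps in penalty methods for optimal control in first-order Sobolev spaces

Claude

*Autonomous unpublished manuscript*

In this paper, the Newton steps of the penalty path-following method of Deng, Mehlitz, and Prüfert for $H^1$-controls with pointwise bounds are counted. The method is studied without discretization for a model equation on the unit cube, and it is started at the solution of a subproblem with sufficiently large penalty parameter. All nondecreasing penalty parameters and all damping factors in $[0,1]$ are admitted. For each even $m\ge2$, a $C^\infty$-target is constructed such that, under the constraint $u\ge0$, the least number of steps needed for $L^2$-accuracy $\varepsilon$ has the exact order $\varepsilon^{-(m-1)/(2m+4)}/|\log\varepsilon|$. For another smooth target, it equals $\varepsilon^{-1/2+o(1)}$. For a suitable continuous lower bound, it exceeds any prescribed nonincreasing function of $\varepsilon$ as $\varepsilon\to0$.

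**Keywords:** Control constraints, Lower complexity bounds, Optimal control, Penalty method, Semismooth Newton method

**MSC:** 49M15, 49M37, 49J40, 65K15

## 1 Introduction

Pointwise bounds on a control from $H^1(\Omega)$ lead to optimality conditions of obstacle type. Deng et al. [2018] penalize such bounds quadratically and prove strong convergence of the penalized minimizers, even for bounds from $L^2(\Omega)$. Their algorithm solves each subproblem by a possibly damped Newton method started at the preceding solution. In their experiments, the penalty parameter is doubled each time. No estimate of the total work is given.

Continuation of this kind was proposed by Ito and Kunisch [2003] in order to overcome the slow propagation of discrete active sets, and it was developed further by Hintermüller and Kunisch [2006]. These papers establish local superlinear convergence for each fixed penalty parameter. Recently, Papadopoulos and Hintermüller [2026] proved that the unregularized active set method releases the nodes of a discretized obstacle problem only layer by layer. They observe growing iteration numbers for $H^1$-controls as well and name regularization as a remedy. A superlinearly convergent method for $H_0^1$-controls is due to Christof and Wachsmuth [2023], but it solves an obstacle problem in every step.

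Here, it is shown that slow propagation can persist under penalization and continuation, however the parameters are tuned. The undiscretized method is started on the penalty path at a sufficiently large parameter. Let $\mathcal N(\varepsilon)$ be the least number of Newton steps which yields $L^2$-accuracy $\varepsilon$, minimized over all nondecreasing penalty parameters and all damping factors in $[0,1]$. For the state equation from the experiments of Deng et al. [2018], any dimension, and any Tikhonov parameter, the following examples are constructed.

- For the constraint $u\ge0$ and each even $m\ge2$, there is a smooth target with $\mathcal N(\varepsilon)\asymp\varepsilon^{-(m-1)/(2m+4)}/|\log\varepsilon|$. Another smooth target gives $\mathcal N(\varepsilon)=\varepsilon^{-1/2+o(1)}$. In all these examples, the multiplier is bounded, strict complementarity holds almost everywhere, and the penalty error in $L^\infty$ is $O(1/\gamma)$ for the penalty parameter $\gamma$.
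- For a suitable continuous lower bound, $\mathcal N(\varepsilon)$ exceeds any prescribed nonincreasing function for small $\varepsilon$, although the optimal control is Lipschitz continuous.

Thus, under the assumptions of Deng et al. [2018], their convergence theorem cannot be supplemented by any rate in terms of Newton steps. Even for smooth data, linear convergence cannot be guaranteed.

Two effects compete in the examples. A Newton step with parameter $\gamma$ shrinks the active set by a distance of at most about $\gamma^{-1/2}\log\gamma$, so $\gamma$ should be small. For small $\gamma$, however, the constraint violation at one contact point keeps a second, distant free boundary away from its correct position. The main difficulty is that the state equation adds a nonlocal term which destroys the comparison principle. For smooth data, an invariant cone of errors serves as a substitute. The use of $\int u$ as a merit function is adapted from the treatment of perturbed M-matrices in Hintermüller et al. [2002].

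Section 2 specifies the problem and the class of methods, and Section 3 fixes notation. Section 4 collects properties of a single Newton step. Smooth data are treated in Section 5 and continuous bounds in Section 6. The scope of the results is discussed in Section 7.

## 2 Problem statement and motivation

Let $\Omega:=(0,1)^d$, and let $Su$ denote the weak solution of $-\Delta y+y=u$ with homogeneous Neumann conditions. The problem of interest is

$$\tfrac12\|Su-y_{\rm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|_{H^1(\Omega)}^2\to\min_u,\qquad u\ge b\ \text{ a.e. on }\Omega.\tag{OC}$$

**Assumption 2.1.** *The dimension $d\ge1$ and $\lambda>0$ are arbitrary. The functions $y_{\rm d}\in L^2(\Omega)$ and $b\in C(\overline\Omega)$ depend only on $x_1$, and (OC) has a feasible point.*

Let $\bar u$ be the minimizer of (OC). Replacing the constraint by the term $\frac\gamma2\|\max\{0;b-u\}\|^2_{L^2(\Omega)}$ gives a problem with a unique minimizer $u^\gamma$. It is characterized by the Neumann problem

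$$\lambda(-\Delta u+u)+S(Su-y_{\rm d})-\gamma\max\{0;b-u\}=0.\tag{1}$$

The next result is the one-sided version of [Deng et al., 2018, Proposition 4.4]. No subsequences are needed since the limit is unique.

**Proposition 2.2.** *It holds $u^\gamma\to\bar u$ in $H^1(\Omega)$ as $\gamma\to\infty$.*

Let $\chi_u$ equal $1$, $\frac12$, and $0$ where $u<b$, $u=b$, and $u>b$, respectively. A full Newton step for (1) leads from $u$ to the unique solution $v=V_\gamma(u)$ of the Neumann problem

$$\lambda(-\Delta v+v)+S(Sv-y_{\rm d})+\gamma\chi_u(v-b)=0.\tag{2}$$

**Definition 2.3.** *Fix $\gamma_0>0$. A* run *is a sequence*

$$u_0=u^{\gamma_0},\qquad u_{n+1}=(1-t_n)u_n+t_nV_{\gamma_{n+1}}(u_n),$$

*where $\gamma_0\le\gamma_1\le\dots$ and $t_n\in[0,1]$. The smallest $n$ for which some run satisfies $\|u_n-\bar u\|_{L^2(\Omega)}\le\varepsilon$ is denoted by $\mathcal N(\varepsilon)\in\mathbb N_0\cup\{\infty\}$.*

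Algorithm 1 of Deng et al. [2018] applies Newton's method to state, control, and adjoint state together. The state and adjoint equations are linear and hold initially, so they hold throughout. Hence, in function space, the controls generated after any completed outer iteration form a run. Definition 2.3 also covers early termination of the inner loop and every line search with step sizes in $[0,1]$. The parameters may even depend on $\varepsilon$ and $\bar u$.

If the penalty error is $O(1/\gamma)$ and boundedly many Newton steps per doubling suffice to retain this accuracy, then $\mathcal N(\varepsilon)=O(|\log\varepsilon|)$. This is the benchmark for the results below.

## 3 Notation

For a small number $\ell>0$, set $R:=1/(2\ell)$, $J:=(-R,R)$, and

$$X:=\{u\in W^{2,\infty}(J)\mid u'(\pm R)=0\}.$$

Functions of $x_1$ are identified with functions of $x\in J$ via $x_1=\frac12+\ell x$. The supremum norm is written $\|\cdot\|$. Furthermore, $w^\pm:=\max\{0;\pm w\}$, and $\mathbf 1_A$ is the indicator function of $A$. The symbol $\asymp$ expresses two-sided estimates with positive constants independent of $\varepsilon$.

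Define

$$T:=\ell^2(\mathrm{Id}+\lambda^{-1}S^2),\qquad \tau:=\ell^2(1+\lambda^{-1}),\qquad\kappa:=\ell^2\gamma/\lambda,\qquad k:=\sqrt\kappa.$$

The operator $T$ is symmetric and positive definite on $L^2(J)$, and the maximum principle for $S$ gives $\|Tw\|\le\tau\|w\|$. Throughout, $\tau\le1/256$ is assumed, so that $R\ge8$. The symbols $\kappa_n$, $k_n$, $u^\kappa$, and $V_\kappa$ refer to the corresponding values of $\gamma$.

## 4 The Newton step

### 4.1 Reduction to one variable

By uniqueness, $u^\gamma$ and all iterates depend only on $x_1$. They belong to $X$.

The examples are built by prescribing $b$, a Lipschitz function $\bar u\ge b$ with compact support in $J$, and a function $g$ with $f:=g+T\bar u\in X$. The target is then defined by $Sy_{\rm d}=\lambda\ell^{-2}f$, i.e.

$$y_{\rm d}=\lambda\ell^{-2}(f-\ell^{-2}f'').$$

The derivative of the objective at $\bar u$ is a positive multiple of

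$$\varphi:=-\bar u''-g.$$

In all examples, $\varphi$ is a nonnegative measure concentrated on $\{\bar u=b\}$. On almost every line in direction $x_1$, a feasible control is continuous and thus dominates $b$ everywhere. Therefore, $\bar u$ satisfies the variational inequality of (OC) and is indeed its minimizer.

Equation (1) now reads $r_\kappa(u)=0$, where

$$r_\kappa(u):=u''+g-T(u-\bar u)+\kappa(b-u)^+,$$

and (2) becomes

$$-v''+\kappa\chi_u(v-b)=g-T(v-\bar u).\tag{3}$$

### 4.2 On the linearized equation

**Lemma 4.1.** *The residual $r_\kappa(u)$ is nondecreasing in $\kappa$. For $u\in X$ and $t\in[0,1]$, the function $w:=(1-t)u+tV_\kappa(u)$ satisfies $r_\kappa(w)\ge(1-t)r_\kappa(u)$.*

*Proof.* The first claim is clear. Replacing $(b-w)^+$ by its minorant $\chi_u(b-w)$ turns $r_\kappa(w)$ into an affine function of $t$. This function equals $r_\kappa(u)$ at $t=0$ and vanishes at $t=1$. □

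**Lemma 4.2.** *Let $\kappa\ge1$, and let $\chi\colon J\to[0,1]$ be measurable with $\chi=1$ for $|x|\ge3$. Let $G$ be the inverse of $w\mapsto-w''+\kappa\chi w$ with Neumann conditions.*

1. *The operator $G$ preserves order, $G\chi=1/\kappa$, and $G1\le11$. If $0<\sigma\le3$ and $\chi=1$ for $\sigma<|x|<2\sigma$, then $G\mathbf 1_{(-\sigma,\sigma)}\le\sigma^2+1/\kappa$.*
2. *If $\chi=\chi_u$ and $v=V_\kappa(u)$ for some $u\in X$, then*
$$E:=G\big(\varphi+\kappa\chi(\bar u-b)\big)\ge0,\qquad\|v-\bar u+E\|\le11\tau\|v-\bar u\|.\tag{4}$$
3. *If, in addition, $r_\kappa(u)\ge0$, then $\int_Jv\ge\int_Ju$.*

*Proof.* Order preservation is the weak maximum principle, and $G\chi=1/\kappa$ is immediate. Let $\zeta(x):=\sigma^2-x^2/2$ for $|x|\le\sigma$ and $\zeta(x):=\frac12((2\sigma-|x|)^+)^2$ otherwise. Then $Z:=\zeta+1/\kappa\in X$ satisfies $-Z''+\kappa\chi Z\ge\mathbf 1_{(-\sigma,\sigma)}$, which proves the last claim of part 1. The bound for $G1$ follows from $1\le\chi+\mathbf 1_{(-3,3)}$.

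Equation (3) gives $v-\bar u=-E-GT(v-\bar u)$ and, thus, (4).

Finally, let $z\in X$ solve $-z''+Tz+\kappa\chi z=1$. From $z=G(1-Tz)$, one obtains first $\|z\|\le22$ and then $z\ge0$. The difference $v-u$ solves the same equation with right-hand side $r_\kappa(u)$. By symmetry, $\int_J(v-u)=\int_Jz\,r_\kappa(u)\ge0$. □

The next lemma is a one-dimensional form of the standard nondegeneracy argument for obstacle problems, cf. Caffarelli [1998].

**Lemma 4.3.** *Let $u\in X$ satisfy $u''\ge\mu-\kappa u^-$ on a closed interval $I$, where $\mu>0$, and let $u(x_0)\ge0$ for some $x_0\in I$. Then $u|_I$ is strictly convex near $x_0$. If $R\in I$, then $u(x)\ge\frac\mu2(x-x_0)^2$ for all $x\in I$ with $x\le x_0$. The mirrored statement holds if $-R\in I$.*

*Proof.* Near $x_0$, it holds $u''\ge\mu/2$. Let $R\in I$. If $u'(x_0)>0$, then $u$ and $u'$ stay positive to the right of $x_0$, contradicting $u'(R)=0$. Hence, $u'(x_0)\le0$. Then $u$ and $-u'$ are positive immediately to the left of $x_0$ and stay so in $I$. It remains to integrate $u''\ge\mu$ twice. □

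## 5 Smooth data

### 5.1 Construction of the examples

Let $b=0$, and fix $m\in\{2,4,6,\dots\}\cup\{\infty\}$. Set

$$\Phi(x):=x^{m+2}\quad(m<\infty),\qquad\Phi(x):=\exp(-|\log x|^{3/2})\quad(m=\infty),$$

with $\Phi(0)=0$. Choose $\rho\in(0,\frac18]$ such that $\Phi''$ is positive, increasing, and at most $1$ on $(0,\rho]$. Put $\omega(x):=\Phi''(\min\{x;\rho\})$. Then $\Phi(x)\le x\Phi'(x)$ on $[0,\rho]$ and, as $x\searrow0$,

$$\Phi'(x)=o(\omega(x/8)),\qquad\omega(x)=O(\Phi'(x)^{2/3}).\tag{5}$$

For $m=\infty$, this follows from $\Phi^{(j)}(x)\sim(\frac32|\log x|^{1/2}/x)^j\Phi(x)$ and $\Phi(x/8)=x^{o(1)}\Phi(x)$.

On $(0,\rho]$, define

$$h:=\sqrt{\Phi'}\,|\log\Phi'|,\qquad W(x):=\int_x^\rho\frac{\mathrm dt}{h(t)}.$$

Since $h'=\omega\,(\Phi')^{-1/2}(\frac12|\log\Phi'|-1)>0$, (5) implies

$$h'(x)\to0,\qquad h(x)=o(x),\qquad\omega(x)h(x)=o(\Phi'(x)).\tag{6}$$

Fix a function $\bar u$ which is smooth on $[0,2]$, positive on $(0,2)$, and zero elsewhere, with

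$$\bar u=\Phi\ \text{ on }[0,\rho],\qquad\bar u(x)=\tfrac12(2-x)^2\ \text{ on }[1,2].$$

As $\bar u$ is nonnegative and belongs to $C^{1,1}(\mathbb R)$, its square root is Lipschitz continuous.

**Lemma 5.1.** *For each $\ell$, there is a function $g$ with $g+T\bar u\in C^\infty(\overline J)\cap X$, $g=-\bar u''$ on $(0,2)$, and*

$$\tfrac12\le-g\le2\ \text{ on }[1,R],\qquad\tfrac12\omega(|x|)\le-g(x)\le2\omega(|x|)\ \text{ on }[-R,\rho].\tag{7}$$

*Proof.* By regularity for ordinary differential equations, $T\bar u$ is smooth on each of $[-R,0]$, $[0,2]$, and $[2,R]$. Extend $-\bar u''+T\bar u$ from $[0,2]$ to a smooth function $\tilde f$, and put $\tilde g:=\tilde f-T\bar u$. By continuity, $\tilde g$ satisfies (7) near $2$.

If $m<\infty$, then $\tilde g$ is of class $C^{m+1}$ near $0$. Since $m$ is even, Taylor's formula gives $\tilde g(x)=-\omega(|x|)+o(|x|^m)$. If $m=\infty$, then $T\bar u$ is smooth near $0$, and the extension can be chosen with $\tilde g(x)=-\omega(|x|)$ there.

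Thus, (7) holds near $[0,2]$. By means of a cutoff function, $\tilde g$ is joined outside $[0,2]$ to a smooth function which obeys (7) and is constant near $\pm R$. □

Consequently, $y_{\rm d}\in C^\infty(\overline\Omega)$. The multiplier $\varphi=-g\mathbf 1_{J\setminus(0,2)}$ is bounded by $2$, and it is positive on the whole contact set except at $x=0$.

### 5.2 An invariant cone

Let $M\ge1$, assume $\tau\le1/(6M)$, and introduce the convex cone

$$\mathcal K:=\{e\in C(\overline J)\mid\|e\|\le-Me(1)\}.$$

A pair $(u,\kappa)\in X\times(0,\infty)$ is called a *subsolution* if $r_\kappa(u)\ge0$ and $\eta:=\|u-\bar u\|\le\eta_*$. It is called *admissible* if, additionally, $u-\bar u\in\mathcal K$.

The constants are fixed in the order $M$, $\ell$, $\eta_*$. The value of $M$ comes from Lemma 5.3, and $\eta_*>0$ is decreased finitely many times without further notice. For a subsolution, $(a,s)$ denotes the component of $\{u>0\}$ which contains $1$, and $\delta:=2-s$.

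**Lemma 5.2.**

1. *Every subsolution satisfies $\kappa\eta\ge\frac18$, $-1<a\le\rho$, $\frac32\le s<3$, and $u<0$ on $[-R,-1]\cup(s,R]$.*
2. *Every admissible pair satisfies $a>0$, $s<2$, $u<0$ on $[-R,-\frac a4]\cup[\frac a4,a)$, and*
$$\max\{\Phi(a);\tfrac12\delta^2\}\le\eta\le2M\Phi'(a),\qquad\int_J(\bar u-u)\ge\frac{\eta}{4M}.\tag{8}$$

*Proof.* The residual condition gives $u''\ge-g-\tau\eta-\kappa u^-$. If $\kappa\eta<\frac18$, then $u''\ge\frac18$ on $[3,5]$, which contradicts $|u|\le\eta_*$ there. Smallness of $\eta_*$ also gives $u>0$ on $[\rho,\frac32]$.

Lemma 4.3 applies on $[1,R]$ with $\mu=\frac14$. It shows $u<0$ on $(s,R]$, and $s\ge3$ would imply $u(2)\ge\frac18>\eta$. Applying it on $[-R,-\rho]$ with $\mu=\omega(\rho)/4$ excludes $u(x_0)\ge0$ for $x_0\le-1$ in the same way. This proves part 1.

Now, let $e:=u-\bar u\in\mathcal K$. On $(a,s)$, it holds $e''\ge\varphi-\tau\eta\ge-\tau\eta$. Since $u(a)=0\le u'(a)$, Taylor's formula yields

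$$-\eta/M\ge e(1)\ge-\bar u(a)-(1-a)\bar u'(a)-2\tau\eta.$$

As $\eta>0$ by part 1, this forces $a>0$ and $\eta\le2M\Phi'(a)$. The same argument at $s$ shows $s<2$. Evaluating $e$ at $a$ and $s$ completes the first assertion in (8). In particular, $a$ is small, and (5) gives $\omega(a/8)\ge8\eta$.

Suppose that $u(x_0)\ge0$ for some $x_0<a$ with $|x_0|\ge a/4$. Let $[p,q]$ be the component of $\{u\ge0\}\cap[-R,a]$ containing $x_0$. Strict convexity near $x_0$ gives $p<q$. Since $u(p)=u(q)=0$, it follows that $\int_p^qu''\le0$. On $[p,q]$, however, $u''\ge3\eta$ holds for $|x|\ge a/8$, and $u''\ge-\tau\eta$ holds otherwise. Hence, $[p,q]$ meets $(-a/8,a/8)$, and

$$\int_p^qu''\ge3\eta\,\frac a8-\tau\eta\,\frac a4>0,$$

which is a contradiction.

Outside $(a,s)$, the function $u$ can therefore be positive only in $(-a/4,a/4)$. There, $u''\ge-\tau\eta$ on $\{u>0\}$ implies $u\le\tau\eta$, so $\int_{J\setminus(a,s)}e\le\tau\eta$. On $[a,s]$, the function $e+\frac{\tau\eta}2(x-1)^2$ is convex. It is at most $\tau\eta/2$ at the endpoints and at most $-\eta/M$ at $1$. Since $s-a\ge1$, one obtains $\int_a^se\le-\eta/(2M)+\tau\eta/4$. Adding both bounds proves (8). □

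For admissible pairs, $1/\kappa\le8\eta\le16M\Phi'(a)$. Together with (5) and (6), this gives

$$\eta=o(\omega(a/8)),\qquad k^{-1}\log\kappa\le4\sqrt M\,h(a)=o(a),\tag{9}$$

uniformly as $\eta_*\to0$.

**Lemma 5.3.** *The constant $M$ can be chosen, depending only on $\bar u$, such that the following statements hold.*

1. *If $(u,\kappa)$ is admissible and $v=V_\kappa(u)$, then $v-\bar u\in\mathcal K$ and*
$$\|v-\bar u\|\le8\big(\Phi(a)+\delta^2+1/\kappa\big)\le88\eta.\tag{10}$$
2. *For all large $\kappa$, the pair $(u^\kappa,\kappa)$ is admissible and $\|u^\kappa-\bar u\|\le4/\kappa$.*

*Proof.* Below, $C$ and $C_0$ depend only on $\bar u$, and in particular not on $M$ or $\ell$. Consider any subsolution, put $\chi:=\chi_u$, and define $E$ by (4). The aim is to show $\|E\|\le C_0E(1)$ in both situations of the lemma.

The function $E$ is concave and nonnegative on $[a,s]\supset[\frac12,\frac32]$. Therefore,

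$$E'(s),\,-E'(a)\le2E(1),\qquad E(a),\,E(s)\le5E(1).$$

On $(s,s+3/k)$, multiply $-E''+\kappa E=\varphi+\kappa\bar u$ by $\sinh(3-k(x-s))$ and integrate by parts. Since $E\ge0$, this gives

$$\int_s^{s+2/k}(\varphi+\kappa\bar u)\le E'(s)\sinh3+kE(s)\cosh3\le CkE(1).\tag{11}$$

The integrand is at least $\frac12$ outside $(2-1/k,2)$. Hence, $1/\kappa\le CE(1)$ holds for every subsolution.

Assume that $(u,\kappa)$ is admissible. Lipschitz continuity of $\sqrt{\bar u}$ gives $\bar u(s)\le2\bar u(x)+C/\kappa$ for $|x-s|\le2/k$, so (11) implies $\bar u(s)\le CE(1)$. By (9) and Lemma 5.2, $\chi=1$ on $(a-3/k,a)$. The mirrored argument thus gives $\Phi(a)\le CE(1)$.

On the other hand, Lemma 5.2 shows

$$\chi\bar u\le\chi\,(\Phi(a)+\bar u(s)),\qquad\varphi\le2\chi+2\omega(a/4)\mathbf 1_{(-a/4,a/4)}.$$

Apply Lemma 4.2 with $\sigma=a/4$ and use $\omega(a/4)a^2/8\le\Phi(a)$. The result is

$$\|E\|\le2\Phi(a)+\bar u(s)+4/\kappa\le C_0E(1).\tag{12}$$

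Next, let $u=u^\kappa$ and $e:=u-\bar u$. For large $\kappa$, this is a subsolution by Proposition 2.2 and $H^1(J)\hookrightarrow C(\overline J)$. Since $V_\kappa(u)=u$, (4) gives $e\le11\tau\eta$. With $\bar\chi:=\mathbf 1_{J\setminus(0,2)}$, one has

$$-e''+\kappa\bar\chi e=\kappa(u^-+\bar\chi u)-\varphi-Te\ge-2\bar\chi-\tau\eta.$$

Lemma 4.2 yields $e\ge-2/\kappa-11\tau\eta$. Thus, $\eta\le4/\kappa$, and $\|E\|\le2\eta\le8/\kappa\le C_0E(1)$ holds after enlarging $C_0$.

Set $M:=8C_0$. In both situations, (4) gives $\|v-\bar u\|\le2\|E\|\le2C_0E(1)$ for $v=V_\kappa(u)$, and

$$(\bar u-v)(1)\ge(1-22\tau C_0)E(1)\ge\tfrac12E(1).$$

Hence, $v-\bar u\in\mathcal K$. Estimate (10) follows from (12) and Lemma 5.2. □

### 5.3 Counting the Newton steps

The quantities associated with $u_n$ are denoted by $\eta_n$, $a_n$, and $\delta_n$.

**Proposition 5.4.** *There is $\gamma_*>0$ such that, in every run with $\gamma_0\ge\gamma_*$, all pairs $(u_n,\kappa_n)$ are admissible and*

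$$\eta_n\le32MR/\kappa_0,\qquad a_{n+1}\ge a_n-4\sqrt M\,h(a_n).$$

*Proof.* The initial pair is admissible by Lemma 5.3. Suppose that the pairs up to index $n$ are admissible. By Lemma 4.1, so are $(u_j,\kappa_{j+1})$ for $j\le n$. Lemma 4.2 and (8) give

$$\eta_n\le4M\int_J(\bar u-u_n)\le4M\int_J(\bar u-u_0)\le32MR/\kappa_0.$$

Thus, $\eta_{n+1}\le88\eta_n\le\eta_*$ if $\gamma_*$ is large. Lemma 4.1, Lemma 5.3, and the convexity of $\mathcal K$ show that $(u_{n+1},\kappa_{n+1})$ is admissible.

Write $a:=a_n$, $\kappa:=\kappa_{n+1}$, $v:=V_\kappa(u_n)$, and $\mu:=\omega(a/2)/2$. By (3) and (8)–(10), one has $-v''+\kappa v\le-\mu$ and $v\le\mu/8$ on $[a/2,a]$. The maximum principle on this interval yields

$$v(x)\le-\frac\mu\kappa+\frac\mu4\big(\mathrm e^{-k(x-a/2)}+\mathrm e^{-k(a-x)}\big).$$

By (9), the point $x:=a-k^{-1}\log\kappa$ lies in $[3a/4,a)$. Hence, $v(x)\le-\mu/(2\kappa)$. Since $u_n(x)<0$ as well, $u_{n+1}(x)<0$ holds for every damping factor. This means $a_{n+1}>x$, and (9) finishes the proof. □

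The next lemma shows that full steps with suitable parameters attain this speed.

**Lemma 5.5.** *Consider a step with $t_n=1$ in a run with $\gamma_0\ge\gamma_*$. Write $a:=a_n$, $\delta:=\delta_n$, $\kappa:=\kappa_{n+1}$, and assume*

$$k\delta\le16,\qquad k\Phi(a)\le\tfrac1{48}.\tag{13}$$

*Then $k\delta_{n+1}\le15$. If, moreover, $\kappa\Phi'(a)\ge\Lambda:=25000$, then $a_{n+1}\le a-|\log\Phi'(a)|/(7k)$.*

*Proof.* Put $v:=u_{n+1}$, $e:=v-\bar u$, and $s:=2-\delta$. On $(a,s)$, it holds $e''=Te$. Since $1\le s-a\le2$ and $\kappa$ is large, (10) implies

$$|e'|\le3\|e\|\le24\big(\Phi(a)+257/\kappa\big)\le1/k\quad\text{on }[a,s].\tag{14}$$

In particular, $q:=-v'(s)\ge\delta-1/k$. On $(s,R)$, one has $-v''+\kappa v\ge-3$, and comparison gives

$$v(x)\ge-\frac3\kappa+\frac qk\,\frac{\cosh(k(R-x))}{\sinh(k(R-s))}.$$

If $k\delta\ge10$, then $v(s+1/k)\ge(9/\mathrm e-3)/\kappa>0$. If $k\delta<10$, then $v(s)\ge-5/\kappa$, and integrating $-v'(x)\ge s-x-1/k$ gives $v(s-5/k)>0$. In both cases, Lemma 5.2 applied to $v$ shows $k\delta_{n+1}\le15$.

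Let $\kappa\Phi'(a)\ge\Lambda$. By (14) and $\Phi(a)\le a\Phi'(a)$, it holds $v'\ge\Phi'(a)/2$ on $[a,\rho]$. Moreover, $-v''+\kappa v\ge-2\omega(a)$ on $(a/2,a)$, and $v(a/2)\ge-\frac12$. Comparison with a Dirichlet condition at $a/2$ and a Neumann condition at $a$ yields

$$v(x)\ge-\frac{2\omega(a)}\kappa+\frac{\Phi'(a)}{2k}\mathrm e^{-k(a-x)}-\frac{\cosh(k(a-x))}{\cosh(ka/2)}.$$

On $[3a/4,a]$, the last quotient is at most $2\mathrm e^{-ka/4}\le\kappa^{-2}\le\omega(a)/\kappa$, see (9). Hence, $v(x)>0$ holds there whenever $\mathrm e^{k(a-x)}<k\Phi'(a)/(6\omega(a))$. By (5) and $k\ge\Phi'(a)^{-1/2}$, the right-hand side exceeds $\Phi'(a)^{-1/7}$. Finally, $|\log\Phi'(a)|/(7k)\le h(a)\le a/4$. Thus, $v>0$ on $[a-|\log\Phi'(a)|/(7k),1]$. □

**Theorem 5.6.** *Let $d\ge1$, $\lambda>0$, $b=0$, and $m\in\{2,4,\dots\}\cup\{\infty\}$. There are $y_{\rm d}\in C^\infty(\overline\Omega)$ and $\gamma_*>0$ such that $\|u^\gamma-\bar u\|_{L^\infty(\Omega)}=O(1/\gamma)$ and, for each fixed $\gamma_0\ge\gamma_*$ and $\varepsilon\searrow0$,*

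$$\mathcal N(\varepsilon)\asymp\frac{\varepsilon^{-(m-1)/(2m+4)}}{|\log\varepsilon|}\quad\text{if }m<\infty,\qquad\mathcal N(\varepsilon)=\varepsilon^{-1/2+o(1)}\quad\text{if }m=\infty.$$

*Proof.* The penalty error was bounded in Lemma 5.3. Put $\alpha:=\Phi^{-1}(\varepsilon)$. For $m<\infty$, one has $W(\alpha)\asymp\alpha^{-(m-1)/2}/|\log\alpha|$, which is the asserted order. For $m=\infty$, one has $\alpha=\varepsilon^{o(1)}$ and $\alpha/h(2\alpha)\le W(\alpha)\le1/h(\alpha)$, so $W(\alpha)=\varepsilon^{-1/2+o(1)}$. These orders do not change if $\varepsilon$ is multiplied by a constant.

*Lower bound.* By (6), $h(a-4\sqrt Mh(a))\ge h(a)/2$ for small $a$. Proposition 5.4 therefore gives

$$W(a_n)\le W(a_0)+8\sqrt M\,n$$

in every run. If $\|u_n-\bar u\|_{L^2(\Omega)}\le\varepsilon$, then $\int_J(\bar u-u_n)\le\varepsilon/\ell$, and (8) gives $\Phi(a_n)\le4M\varepsilon/\ell$. As $W$ is decreasing, the lower bound follows.

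*Upper bound.* Let $\theta:=(16/15)^2$, and take full steps with

$$\kappa_{n+1}:=\min\big\{\theta\kappa_n;\max\{\kappa_n;\Lambda/\Phi'(a_n)\}\big\}.$$

Put $\pi_n:=\kappa_{n+1}\Phi'(a_n)$. Proposition 5.4 and (6) give $\Phi'(a_{n+1})\ge\theta^{-1/2}\Phi'(a_n)$, so that

$$\pi_{n+1}\ge\min\{\theta^{1/2}\pi_n;\Lambda\}.\tag{15}$$

Since $\pi_0\ge1/(16M)$, there is $n_0$, independent of $\gamma_0$, with $\pi_n\ge\Lambda$ for all $n\ge n_0$.

Condition (13) is verified by induction. Its first part follows from $k_0\delta_0\le\sqrt8$, Lemma 5.5, and the choice of $\theta$. For $n\le n_0$, its second part follows from $\Phi(a_n)\le32MR/\kappa_0$ and $\kappa_{n+1}\le\theta^{n_0+1}\kappa_0$ after enlarging $\gamma_*$. For $n>n_0$, Lemma 5.5 gives $a_n<a_{n-1}$, and there are two cases.

- If $\kappa_{n+1}=\kappa_n$, then $k_{n+1}\Phi(a_n)$ and $\pi_n$ are smaller than in the preceding step.
- Otherwise, $\pi_n\le\Lambda$ and $k_{n+1}\Phi(a_n)\le(\Lambda\Phi'(a_n))^{1/2}\le\frac1{48}$.

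This proves (13), and it also shows $\pi_n\le\bar\pi:=\max\{\pi_{n_0};\Lambda\}$ for $n\ge n_0$.

By Lemma 5.5, each step with $n\ge n_0$ increases $W(a_n)$ by at least $1/(7\sqrt{\bar\pi})$. The first index $n_1$ with $a_{n_1}\le\alpha$ therefore satisfies $n_1=O(W(\alpha))$. For small $\varepsilon$, one has $n_1>n_0$ and

$$\kappa_{n_1}\le\bar\pi/\Phi'(\alpha)\le\bar\pi\alpha/\varepsilon<1/\varepsilon.$$

From $n_1$ on, use $\kappa_{n+1}:=\theta\kappa_n$ until the parameter is at least $1/\varepsilon$. This takes $O(|\log\varepsilon|)$ steps. Inequality (15) remains valid. Inductively, $a_n$ keeps decreasing and (13) persists, because $k_{n+1}\Phi(a_n)\le\sqrt{\theta\varepsilon}$. By (10), the final error is at most $8\cdot258\,\varepsilon$. □

**Corollary 5.7.** *Consider the example with $m=\infty$, and fix $\gamma_0\ge\gamma_*$. If a run satisfies $\|u_n-u^\gamma\|_{L^2(\Omega)}\le1/\gamma$, then $n\ge\gamma^{1/2-o(1)}$ as $\gamma\to\infty$. In particular, solving the subproblems to this accuracy through $j$ doublings of the penalty parameter takes at least $2^{j/2-o(j)}$ Newton steps.*

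*Proof.* Such an iterate has distance $O(1/\gamma)$ from $\bar u$, so Theorem 5.6 applies. □

## 6 Continuous bounds

In this section, the free boundary is nondegenerate. The delay is caused by a narrow peak of $b$ which the penalty term detects only for very large parameters. Fix $\ell$ with $\tau\le1/256$, and define

$$\bar u(x):=\ell^{-2}\big(\cosh(\ell(1-|x|)^+)-1\big),\qquad g:=-1-\ell^2\bar u.$$

This corresponds to $y_{\rm d}=S\bar u-\lambda\ell^{-2}$. On $(0,1)$, it holds $\bar u''=-g\in[1,2]$ and, therefore,

$$\tfrac12(1-x)^2\le\bar u(x)\le(1-x)^2,\qquad0\le-\bar u'(x)\le2(1-x).$$

Let $\psi$ be an increasing homeomorphism of $[0,\infty)$ with $\psi(t)\le t/4$, and set

$$b(x):=\big(\bar u(x)-\psi^{-1}(|x|)\big)^+.$$

This continuous function is nonincreasing in $|x|$, vanishes for $|x|\ge\frac14$, and satisfies $b\le\bar u$ with equality at $0$. The multiplier $\varphi$ is the sum of $\mathbf 1_{\{|x|>1\}}$ and a positive point mass at $0$. Thus, $\bar u$ solves (OC). By symmetry, all iterates are even.

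**Lemma 6.1.** *For all sufficiently large $\kappa$, the following statements hold.*

1. *If $0\le a\le\frac1{48}$, and if $u\in X$ is even and negative on $[1-a,R]$, then $V_\kappa(u)<0$ on $[1-a+\psi(12a)^{1/4},R]$.*
2. *It holds $u^\kappa<0$ on $[1,R]$.*

*Proof.* For part 1, put $v:=V_\kappa(u)$, $\chi:=\chi_u$, $e:=v-\bar u$, and $\eta:=\|e\|$. From $v=G(g-Te+\kappa\chi b)$, one obtains $\eta\le24+11\tau\eta$, so $\eta\le48$. Hence,

$$\tfrac12\le v''-\kappa\chi(v-b)\le3.\tag{16}$$

If $v<0$ on $[1-a,R]$, nothing is left to prove. Otherwise, let $x_0\ge1-a$ be the largest point with $v(x_0)\ge0$. Then $v'(x_0)\le0$, and Lemma 4.3 gives $v>0$ on $[\frac14,x_0)$.

Let $[p,x_0]$ be the component of $\{v\ge b\}\cap[0,R]$ containing $x_0$. Then $p\le\frac14$, and $v''\ge\frac12$ on this interval gives $v'(p)\le-\frac14$. Since $v'(0)=0$, it follows that $p>0$ and $v(p)=b(p)>0$. Consequently, $p=\psi(-e(p))\le\psi(\eta)$. Integrating (16) over $(0,p)$ and using $b-v\le\eta$ gives $\frac14\le\kappa\eta p$. Thus,

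$$1/\kappa\le4\eta\,\psi(\eta)\le\eta^2.\tag{17}$$

Next, $\eta\le12a$ is shown. By (4), $e\le11\tau\eta$. Lower bounds for $e$ are derived on three intervals.

- On $[p,1-a]$, it holds $e''\ge-\tau\eta$, while $e(1-a)\ge-a^2$ and $e'(1-a)\le2a$. Hence, $e\ge-D$ there, where $D:=3a+\tau\eta$. In particular, $p\le D/4$.
- On $[-p,p]$, it holds $b\ge b(p)$. By (16), $v''\le3$ wherever $v<b(p)$, so $v\ge b(p)-\frac32p^2$. This gives $e\ge e(p)-2p-\frac32p^2\ge-2D$.
- On $[1-a,R]$, the nonpositive function $Y(x):=\frac32((1-x)^+)^2-\frac32a^2-3/\kappa$ satisfies $-Y''+\kappa\chi Y\le-3$ and $Y'(R)=0$. Since $v(1-a)\ge0$, comparison gives $v\ge Y$. Hence, $e\ge-\frac52a^2-3/\kappa$.

Altogether, $\eta\le6a+11\tau\eta+3/\kappa$. By (17), $1/\kappa\le\eta/k$, so $\eta\le12a$ holds for large $\kappa$. Inserting this into (17) yields $1/\kappa\le\psi(12a)$.

Finally, $-v''+\kappa v\le-\frac12$ on $[1-a,R]$, and $v(1-a)\le49$. Comparison gives

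$$v(x)\le-\frac1{2\kappa}+50\,\frac{\cosh(k(R-x))}{\cosh(k(R-1+a))}\le-\frac1{2\kappa}+100\,\mathrm e^{-k(x-1+a)}.$$

For large $\kappa$, this is negative whenever $x\ge1-a+\kappa^{-1/4}$. Part 1 follows.

For part 2, Proposition 2.2 and Lemma 4.3 show $u^\kappa<0$ on $[3,R]$ for large $\kappa$, so Lemma 4.2 is applicable. Suppose that $u^\kappa(x_0)\ge0$ for a largest $x_0\ge1$, and repeat the above argument with $u=v=u^\kappa$ and $a=0$. Only the third interval needs a change. There, $v\ge0$ on $[1,x_0]$ and $\chi=1$ on $(x_0,R]$, so $v\ge-3/\kappa$ still holds. The conclusion $\eta\le12a=0$ contradicts (17). □

**Theorem 6.2.** *Let $d\ge1$ and $\lambda>0$. There are a target $y_{\rm d}\in C^2(\overline\Omega)$ and a Lipschitz function $\bar u$ with the following property. For every nonincreasing $Q\colon(0,\infty)\to[1,\infty)$, there are $b\in C(\overline\Omega)$ and $\gamma_*>0$ such that $\bar u$ solves (OC) and, for each $\gamma_0\ge\gamma_*$,*

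$$\mathcal N(\varepsilon)>Q(\varepsilon)\qquad\text{for all sufficiently small }\varepsilon>0.$$

*Proof.* For $\alpha>0$, put $\varepsilon(\alpha):=(\ell\alpha^5/10)^{1/2}$. Define a positive increasing function $P$ and the homeomorphism $\psi$ by

$$P(24\alpha):=\Big(\frac{\alpha}{Q(\varepsilon(\alpha))}\Big)^4,\qquad\psi(t):=\int_0^t\min\{\tfrac14;P(\sigma)\}\,\mathrm d\sigma.$$

For $\alpha\le\frac1{96}$, the number $\beta:=\psi(24\alpha)^{1/4}$ satisfies $\beta\,Q(\varepsilon(\alpha))\le\alpha$.

Choose $\gamma_*$ according to Lemma 6.1. Then $u_0<0$ on $[1-2\alpha,R]$ for all small $\alpha$. Negativity is preserved by convex combinations. Thus, Lemma 6.1 and induction show that every run satisfies

$$u_n<0\quad\text{on }[1-2\alpha+n\beta,R]\qquad\text{for all }n\le Q(\varepsilon(\alpha)).$$

For these $n$, the even function $u_n$ is negative for $|x|\ge1-\alpha$. Consequently,

$$\|u_n-\bar u\|_{L^2(\Omega)}^2>2\ell\int_{1-\alpha}^1\bar u^2\ge\frac{\ell\alpha^5}{10}=\varepsilon(\alpha)^2.$$

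Since $\varepsilon(\alpha)$ takes all small positive values, the claim follows. □

## 7 Discussion of the results

In all examples, the iterates and the full Newton points are uniformly bounded. A sufficiently large constant upper bound on the control is therefore never active, and both theorems hold for box constraints as well. The lower bounds remain valid if accuracy is measured in $H^1(\Omega)$. The lower bound of Theorem 5.6 even holds for the $L^2$-error of the state, since its proof only uses $\int_\Omega(\bar u-u_n)=\int_\Omega(S\bar u-Su_n)$.

The theorems concern the runs of Definition 2.3. They make no claim about a fixed finite element mesh, about smoothing of the max-function, or about methods with multiplier updates or extrapolation. The orders in Theorem 5.6 are exact for the constructed problems. Whether other smooth data can force an exponent larger than $1/2$ is not decided here.
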